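# Minty variational-like inequalities with an arbitrary antisymmetric kernel and weakly efficient solutions

Claude

*Autonomous unpublished manuscript*

We consider a locally Lipschitz vector optimization problem on a closed set, with objectives that are invex with respect to a common antisymmetric kernel. No linearity, continuity or Condition C is required of the kernel. At a point whose sublevel set is bounded, we prove that the weak Minty inequality characterizes weak efficiency if there is one objective, if the objectives have affine supports there, or if they are piecewise or pointwise $C^{1,1}$ there. Counterexamples show that boundedness cannot be omitted and that $C^1$ regularity near the point does not suffice for two objectives.

## 1. Introduction

The Minty principle tests the optimality of a point by means of derivatives taken at the other feasible points. For convex vector problems it is due to Giannessi [5] in the differentiable case and to Lee [7] in the nonsmooth case. In an invex problem the difference $x-y$ is replaced by a kernel $\eta(x,y)$. Santos, Rojas-Medar, and Rufián-Lizana [15, Theorem 4.5] proved that weak efficiency, the weak Minty and Stampacchia variational-like inequalities, and two scalarized inequalities are then equivalent. They assume that the feasible set is compact and invex, and that $\eta$ is antisymmetric and linear in its first argument. Ansari and Yao [2] had obtained related equivalences.

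Other authors, among them Yang and Yang [16] and Al-Homidan and Ansari [1], work with Condition C of Mohan and Neogy [8] instead of linearity; see Zălinescu [17] for a critical discussion. Both hypotheses prescribe the kernel along the segments $y+t\eta(x,y)$, and the proofs take place on these segments. Jennane et al. [6] ask only for antisymmetry, but their invexity assumption concerns the negatives of the objectives. In general, kernels are not unique and may be discontinuous (see Nishioka [10]).

Here we assume nothing about the invexity kernel except antisymmetry. Theorem 4.4 gives all five equivalences of [15] at a point $y$ with bounded sublevel set, under any one of four conditions on the objectives. One of these conditions follows from linearity of the kernel, so [15, Theorem 4.5] is a special case. The others cover all scalar locally Lipschitz objectives, all piecewise $C^{1,1}$ vector objectives, and almost every point for differences of convex functions and for semialgebraic functions. The feasible set and the sublevel sets need not be convex or even contractible.

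Since segments are no longer available, we perturb the problem by linear functions. Antisymmetry forces the Lagrange multipliers of the perturbed problems to be supergradients of a single convex-concave function. Its directional derivatives locate a point at which the Minty inequality fails.

The results based on Condition C need no boundedness. For arbitrary kernels we show that it cannot be omitted, and that a condition on the objectives is also needed when there are two of them.

Section 2 contains notation and the results we quote. Section 3 describes the multipliers, Section 4 proves the equivalences, and Section 5 gives the counterexamples.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $e=(1,\dots,1)\in\mathbb R^p$. We write $g^0(x,v)$, $\partial g(x)$, $T_X(x)$, and $N_X(x)$ for Clarke's directional derivative, generalized gradient, tangent cone, and normal cone. We use the standard calculus of [4]. In particular, $0\in\partial g(x)+N_X(x)$ at a local minimizer of $g$ on $X$.

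The problem is
$$\text{minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X. \tag{P}$$
A point $y\in X$ is *weakly efficient* if no $z\in X$ satisfies $f(z)<f(y)$. The sublevel sets are $S(r)=\{x\in X:f(x)\le r\}$, $r\in\mathbb R^p$. Until the end of Section 4 we make the following assumption, in which invexity has the meaning of [11, 15].

**(H)** The set $X\subset\mathbb R^n$ is nonempty and closed, the $f_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $\eta:X\times X\to\mathbb R^n$ satisfies, for all $x,x'\in X$ and all $i$,
$$\eta(x',x)=-\eta(x,x'),\qquad \eta(x',x)\in T_X(x),\qquad f_i^0(x,\eta(x',x))\le f_i(x')-f_i(x).$$

The set $X$ is *invex at* $y$ if $y+t\eta(x,y)\in X$ for all $x\in X$ and $t\in[0,1]$. This is not part of (H). Consider the relation
$$(\xi_1^T\eta(x,y),\dots,\xi_p^T\eta(x,y))\notin-\operatorname{int}\mathbb R^p_+. \tag{2.1}$$

*Weak Minty inequality (WMVLI).* Find $y\in X$ such that (2.1) holds for all $x\in X$ and all $\xi_i\in\partial f_i(x)$.

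*Weak Stampacchia inequality (WSVLI).* Find $y\in X$ such that, for each $x\in X$, (2.1) holds for some $\xi_i\in\partial f_i(y)$.

For $x\in X$ and $\lambda\in\mathbb R^p_+$ put
$$M(x,\lambda)=\sum_{i=1}^p\lambda_i\partial f_i(x)+N_X(x).$$
By (H),
$$u^T\eta(x',x)\le\lambda^T(f(x')-f(x))\qquad\text{for } u\in M(x,\lambda),\ x'\in X. \tag{2.2}$$
Adding two such inequalities and using antisymmetry, we get
$$M(x,\lambda)\cap M(x',\lambda')\neq\varnothing\ \Longrightarrow\ (\lambda-\lambda')^T(f(x)-f(x'))\le0. \tag{2.3}$$

We need two known results.

**Lemma 2.1** (Poliquin [12]; see [14, Theorem 12.17 and Corollary 8.47]). *If the proximal subdifferential of a proper lower semicontinuous function on $\mathbb R^p$ is monotone, then the function is convex and its subdifferential is maximal monotone.*

**Lemma 2.2** (Rockafellar [13, Theorems 35.1 and 35.6]). *Let $h(u,r)$ be convex in $u$, concave in $r$, and finite on a product of open convex sets. On that product $h$ is locally Lipschitz and directionally differentiable, and*
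$$h'(u,r;v,d)=h'(u,r;v,0)+h'(u,r;0,d).$$

## 3. Sublevel sets and multipliers

**Lemma 3.1.** *If $S(r)$ is bounded and contains a point $z$ with $f(z)<r$, then every sublevel set is bounded.*

*Proof.* The function $g=\max_i(f_i-r_i)$ is invex with respect to $\eta$, by the rule for the generalized gradient of a maximum. Choose $c>0$ with $c\operatorname{diam}S(r)<-g(z)/2$.

We claim that $\|u\|>c$ whenever $x\in X$, $g(x)>0$, and $u\in\partial g(x)+N_X(x)$. Suppose $\|u\|\le c$, and let $x'$ minimize $\frac12g-u^T(\cdot)$ on $S(r)$. Comparison with $z$ gives $g(x')<0$. Thus $x'$ is a local minimizer on $X$, and $u\in\frac12\partial g(x')+N_X(x')$. Now (2.3), applied to $g$, gives $g(x)\le g(x')$, which is false.

Given $x_0\in X$, let $x$ minimize $\max\{g,0\}+c\|\cdot-x_0\|$ on $X$. The claim excludes $g(x)>0$. Hence $x\in S(r)$ and $c\|x-x_0\|\le\max\{g(x_0),0\}$. The right-hand side is bounded as $x_0$ ranges over a sublevel set. □

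When all sublevel sets are bounded, define
$$h(u,r)=\max\{u^Tx:x\in S(r)\}, \tag{3.1}$$
with value $-\infty$ if $S(r)$ is empty. This function is convex in $u$, and nondecreasing and upper semicontinuous in $r$. The next result shows that a multiplier at any stationary point of (3.1), even one that is not a maximizer, is a supergradient of $h(u,\cdot)$.

**Proposition 3.2.** *Suppose that all sublevel sets are bounded, and let $u\in\mathbb R^n$. Then $h(u,\cdot)$ is concave, and its superdifferential $\partial_rh$ has the following properties.*

(i) *If $\lambda\in\partial_rh(u,r)$ and $x$ is any maximizer in (3.1), then*
$$\lambda\ge0,\qquad\lambda^T(r-f(x))=0,\qquad u\in M(x,\lambda). \tag{3.2}$$

(ii) *If $x\in X$, $\lambda\ge0$, and $u\in M(x,\lambda)$, then $\lambda\in\partial_rh(u,f(x))$.*

*Proof.* Let $\Gamma$ be the set of pairs $(r,-\lambda)$ such that (3.2) holds for some $x\in S(r)$. Take two such pairs, with points $x$ and $x'$. By (2.2),
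$$u^T\eta(x',x)\le\lambda^T(r'-r),\qquad u^T\eta(x,x')\le\lambda'^T(r-r').$$
Adding these inequalities shows that $\Gamma$ is monotone.

Let $-\lambda$ be a proximal subgradient of $-h(u,\cdot)$ at $r$, so that
$$h(u,r')\le h(u,r)+\lambda^T(r'-r)+C\|r'-r\|^2$$
for $r'$ near $r$. Let $x$ be any maximizer in (3.1). Since $h(u,\cdot)$ is nondecreasing, $\lambda\ge0$. Since it is constant on the segment $[f(x),r]$, we have $\lambda^T(r-f(x))\le0$, and equality follows. For $x'\in X$ near $x$,
$$u^Tx'\le h\big(u,r+f(x')-f(x)\big)\le u^Tx+\lambda^T(f(x')-f(x))+C'\|x'-x\|^2.$$
So $x$ locally minimizes $\lambda^Tf-u^T(\cdot)+C'\|\cdot-x\|^2$ on $X$, and $u\in M(x,\lambda)$.

The graph of the proximal subdifferential of $-h(u,\cdot)$ therefore lies in $\Gamma$. By Lemma 2.1, $h(u,\cdot)$ is concave. All its supergradients are then proximal, which proves (i). By maximality the graph equals $\Gamma$, which proves (ii). □

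## 4. The Minty inequality and weak efficiency

We compare the following statements about a point $y\in X$. They are those of [15, Theorem 4.5].

1. $y$ is weakly efficient for (P).
2. $y$ solves WMVLI.
3. $y$ solves WSVLI.
4. There are $\lambda\in\mathbb R^p_+\setminus\{0\}$ and $\xi_i\in\partial f_i(y)$ such that $(\sum_i\lambda_i\xi_i)^T\eta(x,y)\ge0$ for all $x\in X$.
5. There is $\lambda\in\mathbb R^p_+\setminus\{0\}$ such that, for each $x\in X$, the inequality in (4) holds for some $\xi_i\in\partial f_i(y)$.

We begin with the standard implications.

**Proposition 4.1.** *Statements (1), (3), (4), and (5) are equivalent, and they imply (2).*

*Proof.* Under (1), $y$ minimizes $\max_i(f_i-f_i(y))$ on $X$. Hence $0\in M(y,\lambda)$ for some $\lambda\ge0$ with $e^T\lambda=1$. Since $\eta(x,y)\in T_X(y)$, (4) follows. The implications (4)⇒(5)⇒(3) are immediate. For $\xi_i\in\partial f_i(y)$ and $\xi_i'\in\partial f_i(x)$, (H) gives
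$$\xi_i^T\eta(x,y)\le f_i(x)-f_i(y)\le\xi_i'^T\eta(x,y). \tag{4.1}$$
The first inequality yields (3)⇒(1), and the second yields (1)⇒(2). □

It remains to prove (2)⇒(1). In the next two results we suppose that
$$r=f(y),\qquad S(r)\text{ is bounded},\qquad f(z)<r\ \text{ for some } z\in X. \tag{4.2}$$
By Section 3, $h$ is then convex-concave, and finite on $\mathbb R^n\times\{r':r'>f(z)\}$. The set $\Lambda(u)=\partial_rh(u,r)$ is nonempty, compact, and convex, and
$$h(u,r)-h(u,r-sd)=s\max_{\mu\in\Lambda(u)}\mu^Td+o(s)\qquad(s\downarrow0). \tag{4.3}$$

**Proposition 4.2.** *Assume (4.2). Suppose that $\lambda>0$, $d>0$, and $u\in M(y,\lambda)$ satisfy $\mu^Td\le\lambda^Td$ for all $\mu\in\Lambda(u)$. Then $y$ does not solve WMVLI.*

*Proof.* By Proposition 3.2(ii), $\lambda\in\Lambda(u)$. The concave function
$$H(\rho)=h(u,\rho)-h(u,r)-\lambda^T(\rho-r)$$
is therefore nonpositive, and $H(r-sd)=o(s)$ by (4.3).

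We perturb in the manner of Brøndsted and Rockafellar [3]. Let $\rho_s$ maximize $H(\rho)-\|\rho-r+sd\|^2/(2s)$. Then $\|\rho_s-r+sd\|^2\le-2sH(r-sd)=o(s^2)$. Consequently
$$\delta_s:=r-\rho_s=sd+o(s),\qquad\lambda_s:=\lambda+\frac{\rho_s-r+sd}{s}\to\lambda,$$
and $\lambda_s\in\partial_rh(u,\rho_s)$ by optimality.

For small $s$ we have $\lambda_s>0$. Proposition 3.2(i) then provides $x_s\in X$ with $f(x_s)=\rho_s$ and
$$u=\sum_i\lambda_{s,i}\,\xi_{s,i}+\nu_s,\qquad\xi_{s,i}\in\partial f_i(x_s),\quad\nu_s\in N_X(x_s).$$
Put $a_{s,i}=\xi_{s,i}^T\eta(y,x_s)$. Invexity at $x_s$ gives $a_s\le\delta_s$. Antisymmetry and (2.2) at $y$ give
$$\lambda_s^Ta_s\ge u^T\eta(y,x_s)=-u^T\eta(x_s,y)\ge\lambda^T\delta_s.$$
Hence
$$\sum_i\lambda_{s,i}(\delta_{s,i}-a_{s,i})\le(\lambda_s-\lambda)^T\delta_s=o(s).$$
Each term on the left is nonnegative, and $\lambda_s\to\lambda>0$. It follows that $a_s=sd+o(s)$. For small $s$ we obtain $\xi_{s,i}^T\eta(x_s,y)=-a_{s,i}<0$ for all $i$. □

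**Lemma 4.3.** *Assume (4.2), and let $u\in M(y,e)$. Suppose that there are $s_k\downarrow0$, $x_k\in X$, $u_k\in M(x_k,e)$, and $c,C>0$ such that*
$$\|u_k-u\|\le Cs_k,\qquad cs_ke\le f(y)-f(x_k)\le Cs_ke. \tag{4.4}$$
*Then $y$ does not solve WMVLI.*

*Proof.* Along a subsequence, $(u_k-u)/s_k\to v$ and $d_k:=(r-f(x_k))/s_k\to d>0$. By Proposition 3.2(ii), $e\in\partial_rh(u_k,r-s_kd_k)$, so
$$h(u_k,r)-h(u_k,r-s_kd_k)\le s_ke^Td_k.$$
Divide by $s_k$. By Lemma 2.2 and (4.3), the left-hand side tends to
$$h'(u,r;v,0)-h'(u,r;v,-d)=-h'(u,r;0,-d)=\max_{\mu\in\Lambda(u)}\mu^Td.$$
Proposition 4.2 thus applies with $\lambda=e$. □

A continuous function is *piecewise $C^{1,1}$ near* $y$ if there are finitely many functions with Lipschitz gradients on an open neighborhood of $y$ such that, at each point of the neighborhood, it agrees with one of them. We can now prove the main result.

**Theorem 4.4.** *Assume (H), let $y\in X$, and suppose that $S(f(y))$ is bounded. Then statements (1)–(5) are equivalent in each of the following cases.*

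(a) *$p=1$.*

(b) *There are $\zeta_i\in\mathbb R^n$ with $f_i(x)\ge f_i(y)+\zeta_i^T(x-y)$ for all $x\in X$ and all $i$.*

(c) *Each $f_i$ is piecewise $C^{1,1}$ near $y$.*

(d) *$f_i(x)=f_i(y)+g_i(x-y)+O(\|x-y\|^2)$ as $x\to y$, for all $i$, where either the $g_i$ are linear, or they are sublinear and $X$ is invex at $y$.*

*Proof.* By Proposition 4.1, it suffices to assume (4.2) and show that $y$ does not solve WMVLI.

(a) Take $u\in\partial f(y)$ and $\rho\in(f(z),f(y))$. The set $\partial_rh(u,\rho)$ is nonempty. Proposition 3.2(i) gives $x\in S(\rho)$, $\lambda\ge0$, and $\xi\in\partial f(x)$ with $u-\lambda\xi\in N_X(x)$. Then
$$\lambda\,\xi^T\eta(y,x)\ge u^T\eta(y,x)\ge f(y)-f(x)>0,$$
so $\xi^T\eta(x,y)<0$.

(b) Put $u=\sum_i\zeta_i$. The point $y$ minimizes $e^Tf-u^T(\cdot)$ on $X$. Hence $u\in M(y,e)$, and so $e\in\Lambda(u)$. Moreover $y$ is a maximizer in (3.1), so $u\in M(y,\lambda)$ for every $\lambda\in\Lambda(u)$, by Proposition 3.2(i).

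As in Nash's bargaining solution [9], let $\lambda$ maximize $\prod_i\lambda_i$ on $\Lambda(u)\subset\mathbb R^p_+$. Then $\lambda>0$. With $d_i=1/\lambda_i$, the first-order condition reads $(\mu-\lambda)^Td\le0$ for all $\mu\in\Lambda(u)$. Proposition 4.2 applies.

For the remaining cases put $w=\eta(z,y)$ and take $s_k\downarrow0$. Since $w\in T_X(y)$, there are $z_k=y+s_kw+o(s_k)$ in $X$. If $X$ is invex at $y$, we take $z_k=y+s_kw$. Since $f_i^0(y,w)<0$ for all $i$, there is $c>0$ such that, for large $k$,
$$f(z_k)\le f(y)-2cs_ke. \tag{4.5}$$

(c) Let $\varphi_{ij}$ be the pieces of $f_i$, and let $A_{ij}$ be the closure of the interior of $\{f_i=\varphi_{ij}\}$. For fixed $i$ these finitely many interiors have dense union near $y$, so the sets $A_{ij}$ cover a neighborhood of $y$. The graph of $\partial f_i$ is closed, so $\nabla\varphi_{ij}(x)\in\partial f_i(x)$ for $x\in A_{ij}$ near $y$.

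Passing to a subsequence, choose for each $i$ an index $j(i)$ such that $A_{ij(i)}$ contains all $z_k$, and hence $y$. Lemma 4.3 applies with
$$x_k=z_k,\qquad u_k=\sum_i\nabla\varphi_{ij(i)}(z_k),\qquad u=\sum_i\nabla\varphi_{ij(i)}(y).$$

(d) Choose $\zeta_i$ with $\zeta_i^T(\cdot)\le g_i$ and $\zeta_i^Tw=g_i(w)$. Put $u=\sum_i\zeta_i$ and
$$R(x)=e^T(f(x)-f(y))-u^T(x-y).$$
In both alternatives there is $C$ with $R(x)\ge-C\|x-y\|^2$ near $y$ and $R(z_k)\le Cs_k^2$. The first inequality gives $u\in M(y,e)$.

Let $L$ be a common Lipschitz constant of the $f_i$ near $y$, and put $\varepsilon=c/L$. For $A>0$ let $x_k$ minimize $R+A\|\cdot-z_k\|^2$ on $\{x\in X:\|x-z_k\|\le\varepsilon s_k\}$. Then
$$A\|x_k-z_k\|^2\le R(z_k)-R(x_k)\le C's_k^2,$$
with $C'$ independent of $A$ and $k$. Fix $A>C'/\varepsilon^2$. The ball constraint is then inactive, so
$$u_k:=u-2A(x_k-z_k)\in M(x_k,e).$$
By (4.5) and the choice of $\varepsilon$, (4.4) holds. Lemma 4.3 completes the proof. □

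*Remark 4.5.* If $\eta(\cdot,y)$ is linear, or affine, and $\xi_i\in\partial f_i(y)$, then $\xi_i^T\eta(\cdot,y)$ is affine and vanishes at $y$. By (4.1), condition (b) holds. Thus Theorem 4.4 contains [15, Theorem 4.5].

**Corollary 4.6.** *Assume (H), with $X$ compact.*

(i) *A point $y\in X$ is weakly efficient if and only if there is $\lambda\in\mathbb R^p_+\setminus\{0\}$ such that $(\sum_i\lambda_i\xi_i)^T\eta(x,y)\ge0$ for all $x\in X$ and all $\xi_i\in\partial f_i(x)$.*

(ii) *If each $f_i$ is semialgebraic or a difference of convex functions, then (1)–(5) are equivalent for every $y\in X$ outside a Lebesgue null set that does not depend on $\eta$.*

*Proof.* Necessity in (i) follows from (4) and (4.1). Sufficiency is case (a) for the invex function $\lambda^Tf$, since $\partial(\lambda^Tf)\subset\sum_i\lambda_i\partial f_i$. In (ii), condition (d) holds almost everywhere with linear $g_i$, by Alexandrov's theorem and the generic smoothness of semialgebraic functions. □

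*Example 4.7.* Let $X=\{(v,t)\in\mathbb R^3\times\mathbb R:\frac12\le\|v\|\le\frac32,\ |t|\le1\}$ and $f_\pm(v,t)=(\|v\|-1)^2+|t\pm\frac12|$. Put $\pi(v)=v-v/\|v\|$. For any symmetric function $a:X\times X\to\mathbb R$ and $x=(v,t)$, $x'=(v',t')$, set
$$\eta(x',x)=\big(\pi(v')-\pi(v)+a(x',x)\,v'\times v,\ t'-t\big).$$
We have $(\|v\|-1)^2=\|\pi(v)\|^2$, with gradient $2\pi(v)$, and $\pi(v)$ is an outer normal at the boundary of the shell. So (H) follows from $2\pi(v)^T(\pi(v')-\pi(v))\le\|\pi(v')\|^2-\|\pi(v)\|^2$. Case (c) applies at every point, although $X$ is not contractible and $\eta$ may be unbounded and nonmeasurable.

## 5. Necessity of the hypotheses

We first show that boundedness cannot be omitted.

*Example 5.1.* Let $X=\mathbb R^2$, $f(x)=\|x\|-x_1+x_2$, and $y=(1,0)$. Conditions (a)–(d) all hold, $f(y)=0$, and $\nabla f(y)=(0,1)$. If $f(x)<0$, then $x_2<0$ and $\partial f/\partial x_1<0$ at $x$. For such $x$ put
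$$\eta(x,y)=-\eta(y,x)=x-y-(c(x),0),$$
with $c(x)$ so large that $\nabla f(x)^T\eta(x,y)\ge0$. For all other pairs put $\eta(x',x)=x'-x$.

On the modified pairs, $\nabla f(y)^T\eta(x,y)=x_2\le f(x)$ and $\nabla f(x)^T\eta(y,x)\le0<-f(x)$. Hence (H) holds. The point $y$ solves WMVLI, by construction where $f(x)<0$ and by (4.1) elsewhere. Yet $f(3,-4)=-2<f(y)$.

This example also shows that [15, Theorem 4.1(1)], which asserts (2)⇒(3) without linearity or compactness, needs an additional hypothesis.

The next theorem shows that conditions (a)–(d) cannot simply be deleted either.

**Theorem 5.2.** *There are data satisfying (H), with $X=\mathbb R^4$ and $p=2$, and a point $y$ that solves WMVLI but is not weakly efficient. Both objectives are coercive and of class $C^1$ near $y$.*

*Proof.* We construct two solutions of the same Hamilton–Jacobi equation. One is convex, and matching the gradients of the two produces an antisymmetric kernel. The other leaves enough freedom to modify this kernel at $y$. Subscripts $s,\alpha,\beta,v$ denote partial derivatives, and $t_+=\max\{t,0\}$.

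*Step 1: an equation in one space variable.* For small $s>0$ let $\sigma(s)=1/\log\log(1/s)$, with inverse $\tau(\alpha)=\exp(-\exp(1/\alpha))$, and put $\sigma(0)=\tau(0)=0$. Fix a nondecreasing function $m$ on $[0,\infty)$, smooth on $(0,\infty)$, equal to $\sigma$ near $0$ and to $1$ on $[1,\infty)$. The number $s_0>0$ will be sufficiently small. For $s\le s_0$ define
$$k(s,\alpha)=4\int_0^{s_+}\Big(1-\frac{|\alpha|}{\sigma(t)}\Big)_+dt.$$
This function is convex in $s$, even in $\alpha$, and zero for $|\alpha|\ge\sigma(s_0)$. For $s>0$ it has a concave corner at $\alpha=0$. On $\alpha\ge0$ the derivative $k_\alpha$, taken from the right at $0$, is jointly continuous. For $s>0$ and $0<\alpha<\sigma(s)$,
$$k_\alpha=-4\int_{\tau(\alpha)}^s\frac{dt}{\sigma(t)},\qquad 0\le k_{\alpha\alpha}=\frac{4\tau'(\alpha)}{\alpha}\le\tau(\alpha)^{8/9}\le1. \tag{5.1}$$
Both derivatives vanish for $\alpha>\sigma(s)$. At $\alpha=\sigma(s)$, bounds involving $k_{\alpha\alpha}$ refer to one-sided derivatives.

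Put $\rho=v^2+\beta^4$, $\theta^0(v,\beta)=v\,m(\rho)$, and $P=\theta^0_v=m(\rho)+2v^2m'(\rho)$. The function $\theta^0$ is $C^1$, with $P(0,0)=0$. Since $\rho m'$ and $\rho^2m''$ are bounded, for $\rho>0$ we have
$$P\ge m(\rho),\qquad|P_v|+P_\beta^2\le C\rho^{-1/2},\qquad|\theta^0_{\beta\beta}|\le C.$$
If $P\le\sigma(s_0)$, then $\rho\le s_0$ and
$$P\le\sigma(\rho)+\frac{2\sigma(\rho)^2}{\log(1/\rho)}\le\sigma(\rho)+\sigma(\rho)^2\log\tfrac43\le\sigma(\rho^{3/4}).$$
In this case (5.1) gives $k_{\alpha\alpha}(s,P)\le\rho^{2/3}$. Otherwise $k_{\alpha\alpha}(s,P)=0$. Therefore, for $\rho>0$,
$$k_{\alpha\alpha}(s,P)\,(|P_v|+P_\beta^2)\le Cs_0^{1/6}\le\tfrac12. \tag{5.2}$$

Following the method of characteristics, set
$$x_1=v-k_\alpha(s,P(v,\beta)),\qquad\theta(s,x_1,\beta)=\theta^0(v,\beta)+k(s,P)-Pk_\alpha(s,P).$$
By (5.2) and the contraction principle, the first equation determines $v$ as a continuous function of $(s,x_1,\beta)$. For $s\neq0$ and $\beta\ne0$ this change of variables is locally bi-Lipschitz, and differentiation gives, almost everywhere,
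$$d\theta=k_s(s,P)\,ds+P\,dx_1+\theta^0_\beta\,d\beta. \tag{5.3}$$
The coefficients are continuous for $s\ne0$, so $\theta$ is $C^1$ there, also across $\beta=0$. As $\theta=\theta^0$ for $s\le0$, the derivatives in $x_1$ and $\beta$ are jointly continuous for all $s$. For $\beta\ne0$, (5.2) yields
$$|\theta_{\beta\beta}|=\Big|\theta^0_{\beta\beta}+\frac{k_{\alpha\alpha}P_\beta^2}{1-k_{\alpha\alpha}P_v}\Big|\le A:=C+1.$$
Let $b=\theta-x_1$. Then $b_\beta$ is $A$-Lipschitz in $\beta$, and $|b_\beta|\le A|\beta|$ because $b$ is even in $\beta$. Also $b=0$ if $|x_1|\ge1$ or $|\beta|\ge1$, since then $v=x_1$ and $P=1$.

*Step 2: two solutions in two space variables.* Let
$$\chi(s,\beta)=s+3s_+^2-\sqrt{\beta^2+s_+^4}-A\beta^2.$$
It is convex in $s$, and $\chi_s$ is continuous with $1\le\chi_s\le1+6s_+$. For $x\in\mathbb R^2$ and $s\le s_0$ define
$$\begin{aligned}
\hat\theta(s,x_1)&=\max_\alpha\{\alpha x_1+k(s,\alpha)-(\alpha-1)^2-2|\alpha-1|\},\\
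\hat\phi(s,x)&=\hat\theta(s,x_1)+\max_\beta\{\beta x_2+\chi(s,\beta)\},\\
\phi(s,x)&=\hat\theta(s,x_1)+\max_\beta\{\beta x_2+\chi(s,\beta)+b(s,x_1,\beta)\}.
\end{aligned}$$
Each maximand is strongly concave, so the maximizers are unique and continuous in $(s,x)$. For $|x_1|\le2$ the first maximizer is $\alpha=1$, and $\hat\theta=x_1$. Hence $\hat\theta+b$ equals $\theta$ for $|x_1|\le2$ and equals $\hat\theta$ for $|x_1|\ge1$.

By (5.3) and Danskin's formula for the derivative of a maximum, $\nabla_x\phi$ is jointly continuous and its second component is the maximizing $\beta$. Moreover $\phi$ is $C^1$ for $s\ne0$, and
$$\phi_s=k_s(s,\alpha)+\chi_s(s,\beta)\in[1,6],\qquad\text{where }(\alpha,\beta)=\nabla_x\phi. \tag{5.4}$$
The same holds for $\hat\phi$.

The function $\hat\phi$ is jointly convex and is coercive in $x$. Every pair $(\alpha,\beta)$ is the pair of maximizers for some $x$, by concavity. Thus $\nabla_x\hat\phi(s,\cdot)$ is onto $\mathbb R^2$, and preimages of bounded sets are bounded uniformly in $s$.

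Finally, $\phi=\hat\phi$ for $x$ outside $Q=[-1,1]\times[-1-2A,1+2A]$. This is clear if $|x_1|>1$. If $|x_2|>1+2A$, the maximizer for $\hat\phi$ has $|\beta|>1$. It is then a local, hence global, maximizer for $\phi$.

*Step 3: smoothness near $s=0$, $\bar x=(0,\frac12)$.* Let $x\in U=(-1,1)\times(\frac14,1)$ and $s>0$. The maximizer for $\phi$ satisfies
$$x_2=\frac{\beta}{\sqrt{\beta^2+s^4}}+2A\beta-b_\beta.$$
Thus $\beta>0$ and $\frac14\le\beta(s^{-2}+3A)$, so $\beta\ge s^3$ for small $s$. It follows that $\alpha=P\ge m(\beta^4)\ge\sigma(s^{12})$.

Since $\sigma(s^{12})/\sigma(s)\to1$, (5.4) shows that $\phi_s\to1$ uniformly on $U$ as $s\downarrow0$. For $s<0$ we have $\phi_s=1$. Hence $\phi$ is $C^1$ near $(0,\bar x)$. At this point $\beta=v=0$, so
$$\phi(0,\bar x)=0,\qquad\phi_s(0,\bar x)=1,\qquad\nabla_x\phi(0,\bar x)=0. \tag{5.5}$$

*Step 4: a scalar invex function.* For $\omega=(x,z)\in\mathbb R^2\times\mathbb R$ let
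$$T(\omega)=\max\{s\le s_0:\phi(s,x)\le z\},\qquad F(\omega)=\max\{-T(\omega),\,z-Z\},$$
where $Z$ is chosen below. Define $\hat T$ and $\hat F$ in the same way from $\hat\phi$. By (5.4), $T$ and $F$ are locally Lipschitz. The functions $-\hat T$ and $\hat F$ are convex. For $c\ge0$, the inequality $F\le c$ implies $\phi(-c,x)\le z\le Z+c$, so $F$ is coercive.

Given $\omega$, put $s=T(\omega)$ and $g=(\alpha,\beta)=\nabla_x\phi(s,x)$. Let $I(s,g)\subset[1,\infty)$ be the subdifferential at $s$ of the convex function $k(\cdot,\alpha)+\chi(\cdot,\beta)$ with domain $(-\infty,s_0]$. We claim that
$$\partial(-T)(\omega)\subset D(s,g):=\operatorname{cl}\{(g,-1)/\mu:\mu\in I(s,g)\}. \tag{5.6}$$
Off the null sets $z=\phi(0,x)$ and $z=\phi(s_0,x)$, the gradient of $-T$ is $(g,-1)/\phi_s$ if $s<s_0$, and is $0$ if $s=s_0$. The graph of $I$ is closed, $I(s_0,g)$ is unbounded, and $D(s,g)$ is convex. So (5.6) follows from (5.4) and the gradient formula [4, Theorem 2.5.1].

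Choose $\hat x$ with $\nabla_x\hat\phi(s,\hat x)=g$, and put $\hat\omega=(\hat x,\hat\phi(s,\hat x))$. Then $\hat T(\hat\omega)=s$. For $\mu\in I(s,g)$, the formula for $\hat\phi$ gives
$$\hat\phi(s',x')\ge\hat\phi(s,\hat x)+\mu(s'-s)+g^T(x'-\hat x)\qquad(s'\le s_0).$$
Taking $s'=\hat T(x',z')$, so that $z'\ge\hat\phi(s',x')$, we see that $D(s,g)\subset\partial(-\hat T)(\hat\omega)$.

Let $Z_0$ be an upper bound for $\phi(s_0,\cdot)$ and $\hat\phi(s_0,\cdot)$ on $Q$, and let $W=Q\times(-\infty,Z_0]$. Off this closed set $F=\hat F$, and we put $\pi(\omega)=\omega$. On $W$ we put $\pi(\omega)=\hat\omega$.

On $W$ the vector $g$ is bounded, since $\nabla_x\phi$ does not depend on $s\le0$. Hence $\hat x$ is bounded, and the last coordinate is bounded above on $W\cup\pi(W)$. Choose $Z$ so that $z-Z<-s_0$ on this union. Then, for every $\omega$,
$$F(\omega)=\hat F(\pi(\omega)),\qquad\partial F(\omega)\subset\partial\hat F(\pi(\omega)).$$
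By convexity of $\hat F$,
$$F^0(\omega,\pi(\omega')-\pi(\omega))\le F(\omega')-F(\omega). \tag{5.7}$$
By Step 3 and (5.5), $F$ is $C^1$ near $\bar\omega=(\bar x,0)\in W$, with $F(\bar\omega)=0$ and $\nabla F(\bar\omega)=(0,0,-1)$.

The property of $F$ that we need is
$$F(\omega)=-s<0\ \Longrightarrow\ F^0(\omega,(V,-s))\le s/5\ \text{ for some } V\in\mathbb R^2. \tag{5.8}$$
To prove it, note that the term $z-Z$ has derivative $-s$ in every such direction. If the term $-T$ is active, then $T(\omega)=s$ and we use (5.6). When $g\ne0$, take $V$ with $g^TV=-s$. When $g=0$, every $\mu\in I(s,0)$ is at least $4+1=5$, and any $V$ will do.

*Step 5: the vector problem.* Let $\psi(t)=\sqrt{1+t^2}-1$ and $\Phi_\pm(t,w)=t+\frac14\psi(w\pm t)$. These functions are smooth and convex, with $\frac34\le\partial\Phi_\pm/\partial t\le\frac54$. For $q=(\omega,w)\in\mathbb R^4$ put
$$f_\pm(q)=\Phi_\pm(F(\omega),w),\qquad y=(\bar\omega,0).$$
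Both functions are coercive and are $C^1$ near $y$. We have $f_\pm(y)=0$ and $\nabla f_\pm(y)=(0,0,-1,0)$, so $y$ is not weakly efficient. By (5.7) and the chain rule, (H) holds for the kernel $(\pi(\omega')-\pi(\omega),w'-w)$.

We change this kernel only on the pairs $\{q,y\}$ with $f_+(q)<0$ and $f_-(q)<0$. For such $q$ we have $F(\omega)=-s<0$. With $V$ from (5.8), set
$$\eta(y,q)=-\eta(q,y)=(V,-s,\gamma),$$
where $\gamma\in\mathbb R$ is still free. Invexity at $y$ is preserved, because $\nabla f_\pm(y)^T\eta(q,y)=-s\le f_\pm(q)$. At $q$ we have
$$f_\pm^0(q,\eta(y,q))\le\frac s4+c_\pm\gamma,\qquad c_\pm=\tfrac14\psi'(w\mp s). \tag{5.9}$$

If $|w|>s$, the numbers $c_\pm$ are nonzero and have the same sign. Choose $\gamma$ so that both bounds in (5.9) are nonpositive.

If $|w|\le s$, let $c$ be whichever of $c_\pm$ has the larger modulus. Then $c\ne0$, and we take $\gamma=-s/(4c)$. One bound in (5.9) is $0$ and the other is at most $s/2$. On the other hand, $-f_\pm(q)\ge s-\frac14\psi(2s)\ge s/2$.

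In both cases (H) is preserved, and $f^0_i(q,\eta(y,q))\le0$ for some $i\in\{+,-\}$. At every other point $q$, some $f_i(q)$ is nonnegative, and the same inequality follows from invexity. So for every $q$ there is an index $i$ with $\xi^T\eta(q,y)\ge0$ for all $\xi\in\partial f_i(q)$. Hence $y$ solves WMVLI. □

## 6. Conclusions

At points with bounded sublevel set, the five equivalences of [15] hold for every antisymmetric invexity kernel under any one of conditions (a)–(d). Boundedness cannot be omitted, even for one convex objective. For two objectives, $C^{1,1}$ regularity near the point is sufficient and $C^1$ regularity near the point is not. We have not decided the intermediate case of Hölder continuous gradients, nor whether the null set in Corollary 4.6(ii) can be taken empty.
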